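# MINIMAX ESTIMATION OF THE FINITE POPULATION DISTRIBUTION FUNCTION WITH STRONG AUXILIARY INFORMATION

Claude

*Autonomous unpublished manuscript*

The distribution function of $y$ over $N\ge 2n$ units is to be estimated from $n$ of them, under the model $y=m(x)+v(x)\varepsilon$. The functions $m$ and $v$ are $\beta$-Hölder on $[0,1]^d$, the density of $x$ is bounded above and below, and the error density has bounded exponentially weighted variation. The size $\sigma$ of $v$ may be anywhere between $n^{-\tau}$ and $1$, for fixed $\tau<\beta/d$. For $\beta\ne d$ we find the order of the minimax integrated absolute error over all estimators and all sampling schemes, including sequential ones. For $\beta>d$ it is attained by a piecewise polynomial Chambers–Dunstan estimator with a data-driven bandwidth, and it is governed by a quantitative form of Sard's theorem. For $\beta<d$ it is attained by a design-based difference estimator.

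**1. Introduction.** An auxiliary vector $x$ is recorded for each of $N$ units, and a variable $y$ can be measured on $n$ of them. The target is

$$F(t)=N^{-1}\Big\{\sum_i I(y_i\le t)+\sum_j I(y_j\le t)\Big\},$$

where $i$ runs over the sample and $j$ over the other units. There are two standard ways to use a regression of $y$ on $x$. The model-based estimator of Chambers and Dunstan (1986) (CD) imputes fitted values plus residuals. The design-based estimators of Rao, Kovar and Mantel (1990) (RKM) predict each indicator and add the average prediction error in a random sample.

Dorfman and Hall (1993) introduced nonparametric versions of both and expanded their biases and variances. They left three questions open:

1. What is the nonparametric CD estimator worth, relative to its competitors?
2. How should its bandwidth be chosen, given that the usual rules oversmooth?
3. What happens when the error variance depends on $x$?

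We answer these at the level of orders of magnitude, for the loss $\|\hat F-F\|=\int|\hat F(t)-F(t)|\,dt$. Between distribution functions this is the Wasserstein distance, and also the integrated absolute error of the quantiles. The comparison is with every possible combination of sampling scheme and estimator.

If the size $\sigma$ of the regression errors is fixed, even the naive estimator has the optimal order $n^{-1/2}$. The value of the auxiliary variable appears in the dependence of the risk on $\sigma$. Suppose that $x$ has dimension $d$ and that the regression and scale functions have smoothness $\beta\neq d$. Put $\omega_M=\min\{\sigma,(\sigma/M)^{1/2}\}$ and

$$
\rho=\begin{cases}(\sigma/n)^{1/2},&\beta<d,\\[4pt]
\min\Big\{(\sigma/n)^{1/2},\ (\sigma^{2-\theta}/n)^{\beta/(2\beta+1-\theta)}\Big\},\quad \theta=\dfrac{d-1}{\beta-1},&\beta>d.\end{cases}\tag{1.1}
$$

Under the conditions of subsection 2.1, which include $n^{-\tau}\le\sigma\le1$ with $\tau<\beta/d$, we show that *the minimax risk has order $\rho+\omega_N$*. For $\beta>d$ a CD estimator attains this order, with no logarithmic loss, from any well-spread sample. It needs only an upper bound for $\beta$, and it uses no inclusion probabilities and no knowledge of $\sigma$ or the error law. It differs from the estimator of Dorfman and Hall in using piecewise polynomials, sample splitting and an estimated scale.

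Work since 1993 includes the bootstrap of Lombardía, González-Manteiga and Prada-Sánchez (2004) and the estimators of Johnson, Breidt and Opsomer (2008) and Pasquazzi and De Capitani (2016). Müller (2009) and Schick and Wefelmeyer (2013) give efficiency theory for related convolution estimators. These papers keep the error law fixed. Blanchet, Chen, Lu and Ying (2023) let the noise vanish but estimate a mean, for which the rate in our range is $\sigma n^{-1/2}$.

Enss, Kohler, Krzyżak and Platz (2016) and Sagiv (2020) bound the error in an output distribution through the error in a fitted function. Here that argument would give the regression rate $(\sigma^2/n)^{\beta/(2\beta+d)}$, which exceeds $\rho$ by a power of $n$ when $\beta>d\ge2$. Chen and Gao (2025) obtain the one-dimensional exponent $\beta/(2\beta+1)$ for integrals over regular level sets. We assume no regularity of the level sets, and $\theta$ measures the cost of critical points.

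Section 2 treats the CD estimator. Section 3 gives the lower bound and treats the design-based estimator. Section 4 tabulates the results.

**2. The nonparametric CD estimator.**

2.1. *Assumptions.* Let $\mathcal H(\beta,B)$ consist of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $B$, the highest being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. The $x_k$ are independent, with a common density between $B^{-1}$ and $B$, and

$$y_k=m(x_k)+v(x_k)\varepsilon_k,\qquad m,v\in\mathcal H(\beta,B),\qquad \sigma\le v\le B\sigma .$$

The $\varepsilon_k$ are independent of each other and of the $x$'s. They have distribution function $G$ and density $g$, with $E\varepsilon=0$ and $E|\varepsilon|=1$. The function $e^{|u|/B}g(u)$ has total variation at most $B$. For large $B$ this admits normal, Laplace, uniform and centered exponential errors. We take $B$ large enough to admit normal errors.

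Throughout, $N\ge2n$ and $n^{-\tau}\le\sigma\le1$, where $\tau<\beta/d$ is fixed. Thus the noise exceeds the interpolation error $n^{-\beta/d}$. We fix an integer $r\ge\beta-1$, and for convenience take $n$ divisible by 6.

NOTATION. Let $\mathcal B$ be the set of bandwidths $h\in\{1,\frac12,\frac14,\dots\}$ with $nh^d\ge\log^2n$, and let $h_0$ be its least element. Let $\mathcal Q_h$ be the partition of $[0,1]^d$ into cubes, called cells, of side $h$. For a cell $Q$ with corner $x_Q$, let $p_Q(x)$ be the vector of monomials of degree at most $r$ in $(x-x_Q)/h$.

Split the sample into two halves, and each half into three equal parts. Call the sample *regular* if, for each part, each $h\in\mathcal B$ and each $Q\in\mathcal Q_h$, the matrix

$$\Gamma_Q=\sum_{i\text{ in the part},\ x_i\in Q}p_Q(x_i)p_Q(x_i)^{\mathsf T}$$

has its eigenvalues between $nh^d/D$ and $Dnh^d$, for a constant $D$.

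The results of this section hold for simple random sampling. More generally, with the nonsample $x$'s as above, the sample points may be any fixed regular set. They may also be drawn independently from a different, unknown density between $B^{-1}$ and $B$.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\beta,\tau,B,r,D$. Statements hold for all $n$ beyond a threshold with the same dependence.

2.2. *The estimator and its bandwidth.* For $h\in\mathcal B$ and each half $a=1,2$, proceed as follows.

1. On the first part, fit $\hat m$ by least squares, with a polynomial of degree $r$ in each cell.
2. On the second part, fit $\hat v$ in the same way to the values $|y_i-\hat m(x_i)|$.
3. On the third part, form $\hat\varepsilon_i=\{y_i-\hat m(x_i)\}/\hat v(x_i)$.

Any convention will do for nonunique fits or division by zero. If $v$ is known to be constant, one may take $\hat v\equiv1$, and the results are unchanged.

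Let $\hat H_{a,h}$ be the empirical distribution function of the numbers $\hat m(x_j)+\hat v(x_j)\hat\varepsilon_i$, and put $\hat H_h=(\hat H_{1,h}+\hat H_{2,h})/2$. Obtain $\bar H_h$ by moving any mass outside $[-n,n]$ to the nearer endpoint. The estimator is the distribution function

$$\hat F_h(t)=N^{-1}\Big\{\sum_iI(y_i\le t)+(N-n)\bar H_h(t)\Big\}.$$

Let $\hat\sigma$ be the mean of the absolute residuals in step 2, for $a=1$ and $h=h_0$. Define

$$T_h=\|\hat H_{1,h}-\hat H_{2,h}\|+\frac{\hat\sigma\log n}{nh^d},\qquad
A_h=\max_{h'\in\mathcal B,\ h'\le h}\big(\|\hat H_h-\hat H_{h'}\|-T_{h'}\big)_+ ,$$

and let $\hat h$ minimize $A_h+T_h$ over $\mathcal B$. This is the comparison scheme of Goldenshluger and Lepski (2011), with the disagreement between the two halves serving as the measure of variability.

NOTATION. Let $\varphi(t)=\frac32\sigma^{-1}(1+|t|/\sigma)^{-4}$, a probability density, and put

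$$f_Q(t)=h^{-d}\int_Q\varphi\{t-m(x)\}\,dx,\qquad K(h)=\int\max_{Q\in\mathcal Q_h}f_Q(t)\,dt .$$

This is the Shtarkov (1987) integral of the densities $f_Q$. It lies between $1$ and $h^{-d}$, and it measures how many cells can be told apart from the value of $y$. Put $\lambda_h=\log n$ if $h^d>n^{-1/2}\log n$, and $\lambda_h=0$ otherwise. Call $h\in\mathcal B$ *admissible* if $h^\beta\le\sigma/\log n$. Since $\tau<\beta/d$, the bandwidth $h_0$ is admissible.

THEOREM 1. *Under the assumptions of subsection 2.1, for every admissible $h$,*

$$E\|\hat F_h-F\|\le C\Big[h^\beta+\frac{\sigma}{nh^d}+\sigma\Big\{\frac{K(h)}n\Big\}^{1/2}+\omega_N\Big],\tag{i}$$

$$E\|\hat F_{\hat h}-F\|\le C\Big[h^\beta+\frac{\sigma\log n}{nh^d}+\sigma\Big\{\frac{K(h)+\lambda_h}n\Big\}^{1/2}+\omega_N\Big].\tag{ii}$$

2.3. *The size of $K(h)$.* The trivial bound $K(h)\le h^{-d}$ gives only the regression rate. When $\beta>d\ge2$, smoothness forces many cells to share each range of values, so that their errors partly cancel.

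THEOREM 2. *Let $\beta>d$, $m\in\mathcal H(\beta,B)$ and $h^\beta\le\sigma\le1$. Then*

$$K(h)\le C\kappa(h),\qquad \kappa(h)=\sigma^{-\theta}(h\vee\sigma)^{\theta-1}.$$

Let $h_*$ be the solution of $h^{2\beta}=\sigma^2\kappa(h)/n$. Explicitly,

$$h_*=\begin{cases}(\sigma/n)^{1/(2\beta)},&\sigma\ge n^{-1/(2\beta-1)},\\ (\sigma^{2-\theta}/n)^{1/(2\beta+1-\theta)},&\sigma\le n^{-1/(2\beta-1)},\end{cases}\qquad \rho=h_*^\beta .$$

COROLLARY. *Under the assumptions of subsection 2.1, if $d<\beta\le r+1$, then*

$$E\|\hat F_{\hat h}-F\|\le C(\rho+\omega_N).$$

*The same bound holds for $\hat F_h$ when $h$ is the largest dyadic bandwidth not exceeding $h_*$.*

The Appendix contains the proofs.

NOTES. (i) The best bandwidth for estimating $m$ has order $h_{\rm reg}=(\sigma^2/n)^{1/(2\beta+d)}$. For $\beta>d\ge2$, $h_*$ is smaller than this by a power of $n$. For $d=1$ the two coincide once $\sigma\le n^{-1/(2\beta-1)}$.

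(ii) With $d=1$ and $\beta=2$, as in Dorfman and Hall (1993), $\rho$ changes from $(\sigma/n)^{1/2}$ to $(\sigma^2/n)^{2/5}$ at $\sigma=n^{-1/3}$. With $d=2$ and $\beta=3$, it changes to $(\sigma^{3/2}/n)^{6/13}$ at $\sigma=n^{-1/5}$.

(iii) Theorem 1(ii) involves the $K(h)$ of the actual $m$. The selected bandwidth therefore benefits from a favorable regression surface without being told of it.

**3. Lower bounds and the design-based estimator.**

3.1. *Arbitrary strategies.* A *strategy* sees all the $x$'s and chooses $n$ distinct units one at a time. Each choice may be randomized and may depend on the responses already seen. The strategy then reports a function $\hat F$.

THEOREM 3. *Let $\beta\ne d$, $N\ge2n$ and $n^{-\tau}\le\sigma\le1$ with $\tau<\beta/d$. Suppose it is known that the $x$'s are uniform, the errors are normal and $v\equiv\sigma$. Every strategy satisfies*

$$\sup_{m\in\mathcal H(\beta,B)}E\|\hat F-F\|\ge c(\rho+\omega_N).$$

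3.2. *Difference estimators and fixed samples.* Let $s_1,s_2$ be the halves of a simple random sample. Let $U_k(t)$ be any prediction of $I(y_k\le t)$ made from the $x$'s and the responses in $s_1$. The corresponding RKM estimator, which is design-unbiased, is

$$\breve F(t)=N^{-1}\Big[\sum_{i\in s_1}I(y_i\le t)+\sum_{k\notin s_1}U_k(t)+\frac{2N-n}{n}\sum_{i\in s_2}\{I(y_i\le t)-U_i(t)\}\Big].$$

THEOREM 4. *Adopt the assumptions of subsection 2.1.*

(i) *Let $U_k(t)=I\{\hat m(x_k)\le t\}$, where $\hat m$ is the fit of step 1 on $s_1$ at bandwidth $h_0$, truncated to $[-n,n]$. Then $E\|\breve F-F\|\le C\omega_n$.*

(ii) *For every choice of the $U_k$, the maximum risk of $\breve F$ over the model is at least $c\,\omega_n$.*

(iii) *If instead the $n$ sample points are fixed, in any positions, every estimator has maximum risk at least $cn^{-\beta/d}$.*

NOTE. When $\beta<d$ we have $\sigma\ge1/n$, so $\omega_n=\rho$. Thus Theorem 3 is matched by Theorem 4(i) for $\beta<d$, and by the Corollary for $\beta>d$.

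**4. Summary.** Table 1 gives the orders of the maximum risk.

TABLE 1
*Risk for $n^{-\tau}\le\sigma\le1$, $\tau<\beta/d$, and $N\ge2n$*

| Regime | Minimax risk | CD, fixed regular sample | RKM, random sample |
|---|---|---|---|
| $\beta>d$, $\sigma\ge n^{-1/(2\beta-1)}$ | $(\sigma/n)^{1/2}$ | attains it | attains it |
| $\beta>d$, $\sigma<n^{-1/(2\beta-1)}$ | $(\sigma^{2-\theta}/n)^{\beta/(2\beta+1-\theta)}+\omega_N$ | attains it | $\omega_n$ |
| $\beta<d$ | $(\sigma/n)^{1/2}$ | at least $n^{-\beta/d}$ | attains it |

Write $\sigma=n^{-u}$. For $\beta>d$, no strategy improves on the CD estimator by more than a constant factor in maximum risk. The RKM estimator is worse by an unbounded factor when $u>1/(2\beta-1)$ and $N/\max(n,\sigma^{-1})\to\infty$. When $n/N$ stays away from zero, the unobserved errors dominate and the two estimators have the same order.

For $\beta<d$ the ranking is reversed. The RKM estimator is optimal, and when $u>2\beta/d-1$ no estimator from a fixed sample can match it.

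We have not treated the boundary $\beta=d$, smaller noise levels, loss at a single $t$, or sharp constants.

## APPENDIX

Each subsection carries the number of the part of the text that it supports.

**A2.1. Preliminaries.**

(a) *Sums of indicators.* Let $(u_i,u_i')$, $1\le i\le M$, be independent pairs. Put $\zeta_i(t)=I(u_i\le t)-I(u_i'\le t)$ and $\bar\zeta=M^{-1}\sum(\zeta_i-E\zeta_i)$. The Cauchy–Schwarz inequality gives $\|f\|^2\le\pi\int(1+t^2)f^2$, so

$$E\|\bar\zeta\|^2\le\pi M^{-2}\sum_iE\{|u_i-u_i'|(1+u_i^2+u_i'^2)\}.\tag{A.1}$$

Also $E\|\bar\zeta\|\le2M^{-1}\sum E|u_i-u_i'|$. By Hölder's inequality, therefore,

$$E\|\bar\zeta\|\le C\omega_M\quad\text{if } E|u_i|^3\le C\text{ and }E|u_i-u_i'|^3\le C\sigma^3.\tag{A.2}$$

The same argument applies to conditionally independent pairs, centered conditionally.

(b) *Location and scale.* For $\alpha=(\alpha_1,\alpha_2)$ with $\alpha_2>0$, put $G_\alpha(t)=G(u)$, where $u=(t-\alpha_1)/\alpha_2$. Its gradient in $\alpha$ is $\dot G_\alpha(t)=-\alpha_2^{-1}(g(u),ug(u))$.

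Our assumption implies that $g(u)\le Ce^{-|u|/B}$ and that $g$, $ug$ and $u^2g$ have variation at most $C$. Hence $\|\dot G_\alpha\|\le C$, and $\alpha\mapsto\dot G_\alpha$ has local Lipschitz constant $C/\alpha_2$ in $L_1$. It follows that

$$\|G_{\alpha'}-G_\alpha-(\alpha'-\alpha)\cdot\dot G_\alpha\|\le C|\alpha'-\alpha|^2/(\alpha_2\wedge\alpha_2').\tag{A.3}$$

For $\alpha(x)=(m(x),v(x))$ we also have $|\dot G_{\alpha(x)}(t)|\le C\varphi\{t-m(x)\}$.

(c) *Exponents.* If $\beta>d$, then

$$\rho\le\sigma n^{-c},\qquad \sigma/(nh_*^d)\le\rho n^{-c}.\tag{A.4}$$

To see this, put $\sigma=n^{-u}$. The base-$n$ logarithms of $\sigma/\rho$ and $\rho nh_*^d/\sigma$ are continuous in $u$, and affine on each side of $1/(2\beta-1)$. Up to that point the two ratios equal $(n\sigma)^{1/2}$ and $h_*^{d-\beta}$, so the logarithms are positive. At $u=\beta/d$ we have $h_*=n^{-1/d}$, and both logarithms vanish. They are therefore bounded away from zero on $[0,\tau]$.

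**A2.2. Proof of Theorem 1.**

(a) *Reductions.* Let $\mu$ be the empirical measure of the nonsample $x$'s, and put $H=\int G_{\alpha(x)}\,d\mu(x)$. Apply (A.2) to the pairs $(y_j,m(x_j))$, given the $x$'s. It shows that $H$ is within $C\omega_N$, in expected norm, of the nonsample distribution function. It remains to compare $\bar H_h$ with $H$. For every $h$,

$$\|\bar H_h-H\|\le\min(\|\hat H_h-H\|,2n)+Ce^{-cn}.$$

Call an event *negligible* if its probability is at most $C\exp(-c\log^2n)$. Such events may be discarded, because the claimed bounds are at least $n^{-\tau-1/2}$.

There are at most $2n$ cells over all $h\in\mathcal B$. For a random sample, the mean of $\Gamma_Q/(nh^d)$ has eigenvalues in $[c,C]$. Bernstein's inequality, applied to the entries, shows that the sample is regular, for a suitable $D$, outside a negligible event. We may therefore treat the sample points as fixed and regular. Likewise, outside a negligible event,

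$$\mu(Q)\le2Bh^d\quad\text{for all }h\in\mathcal B,\ Q\in\mathcal Q_h.\tag{A.5}$$

Write $E_x$ for expectation given $x$'s that satisfy (A.5).

(b) *The fitted curves.* Fix a half and an admissible $h$. Put $e_h=h^\beta+\sigma/(nh^d)$, so that $e_h\le2\sigma/\log n$. Let $\hat\alpha=(\hat m,\hat v)$, $Z=\hat\alpha-E\hat\alpha$ and $Z_Q=\sup_Q|Z|$. The restrictions of $Z$ to different cells are independent. We claim that

$$\sup|E\hat\alpha-\alpha|\le Ce_h,\qquad EZ_Q^4\le C\sigma^4(nh^d)^{-2},\tag{A.6}$$

and that, outside a negligible event,

$$\sup|\hat\alpha-\alpha|\le\sigma/2.\tag{A.7}$$

In a cell the least squares weights are $w_i(x)=p_Q(x)^{\mathsf T}\Gamma_Q^{-1}p_Q(x_i)$. There are at most $Dnh^d$ of them, and each is at most $C/(nh^d)$ in absolute value. They reproduce polynomials of degree $r$, and hence reproduce $m$ and $v$ to within $Ch^\beta$.

Suppose the $\xi_i$ are independent and centered, with $|\xi_i|\le C\sigma(1+|\varepsilon_i|)$. Then

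$$\sup_Q\Big|\sum_iw_i(x)\xi_i\Big|\le C(nh^d)^{-1}\Big|\sum_ip_Q(x_i)\xi_i\Big|.$$

The right side has fourth moment at most $C\sigma^4(nh^d)^{-2}$. By Bernstein's inequality it exceeds any fixed multiple of $\sigma$ only on a negligible event. This proves the claims for $\hat m$.

For $\hat v$, write $v_i=v(x_i)$, $\delta_i=\hat m(x_i)-m(x_i)$ and $\Psi(u)=E|\varepsilon-u|$. Then $\Psi(0)=1$, $|\Psi'|\le1$, and $\Psi'=2G-1$ is Lipschitz. We have

$$\hat v(x)=\sum_iw_i(x)v_i\Psi(\delta_i/v_i)+\sum_iw_i(x)\{|v_i\varepsilon_i-\delta_i|-v_i\Psi(\delta_i/v_i)\}.$$

Given the first part of the half, the second sum is of the kind just treated. The mean of the first sum is within

$$C\{h^\beta+\max_i(|E\delta_i|+E\delta_i^2/\sigma)\}\le Ce_h$$

of $v(x)$. The first sum also differs from its nonrandom value at $\delta_i=E\delta_i$ by at most $C\sup_Q|\hat m-E\hat m|$. The claims for $\hat v$ follow. (For constant $v$, the choice $\hat v\equiv1$ gives the same estimator as $\hat v=v$, for which they are trivial.)

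(c) *Linearization.* Assume (A.5) and (A.7). Let $\mu'$ be the empirical measure of the $x$'s in the third part, so that $\mu'(Q)\le Ch^d$. Let $\hat G$ be the empirical distribution function of the $\hat\varepsilon_i$, and $\tilde G$ its mean given the first two parts. Since $|\hat\varepsilon_i|\le2|\varepsilon_i|+1$, (A.1) with $u_i'=0$ bounds the conditional mean of $\|\hat G-\tilde G\|^2$ by $C/n$.

The conditional distribution function of $\hat\varepsilon_i$ is $G_{\alpha'}$, with

$$\alpha'=(0,1)-\frac{(\hat\alpha-\alpha)(x_i)}{\hat v(x_i)}=(0,1)-\frac{(\hat\alpha-\alpha)(x_i)}{v(x_i)}+O\Big\{\frac{|(\hat\alpha-\alpha)(x_i)|^2}{\sigma^2}\Big\}.$$

By (A.3) and (A.6),

$$\sigma\|\tilde G-G\|\le C\Big\{e_h+\sigma\Big|\int (Z/v)\,d\mu'\Big|+\sigma^{-1}h^d\sum_QZ_Q^2\Big\}.$$

Define

$$\Lambda_{a,h}=\int Z(x)\cdot\dot G_{\alpha(x)}\,d\mu(x).$$

In $\hat H_{a,h}(t)=\int\hat G\{(t-\hat m)/\hat v\}\,d\mu$, replace $\hat G$ by $G$ and then use (A.3). This gives

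$$\|\hat H_{a,h}-H-\Lambda_{a,h}\|\le C\Big\{\sigma\|\hat G-G\|+e_h+\sigma^{-1}h^d\sum_QZ_Q^2\Big\}.$$

By (A.6) and independence of the cells, $\sigma^{-1}h^d\sum Z_Q^2$ has mean at most $Ce_h$ and variance at most $C\sigma^2/n$. Similarly $\sigma\int(Z/v)\,d\mu'$ has second moment at most $C\sigma^2/n$. Thus there are variables $W_{a,h}\ge0$ such that, on (A.5) and (A.7),

$$\|\hat H_{a,h}-H-\Lambda_{a,h}\|\le Ce_h+W_{a,h},\qquad E_xW_{a,h}^2\le C\sigma^2/n.\tag{A.8}$$

(d) *The linear term.* Given the $x$'s, $\Lambda=\Lambda_{a,h}$ is a sum of independent centered terms $\Lambda_Q$, one for each cell, with

$$|\Lambda_Q(t)|\le CZ_Q\int_Q\varphi(t-m)\,d\mu,\qquad\|\Lambda_Q\|\le CZ_Q\,\mu(Q).$$

Since $\varphi\le C/\sigma$ and $N-n\ge N/2$,

$$E\Big\{\int_Q\varphi(t-m)\,d\mu\Big\}^2\le Ch^{2d}f_Q(t)^2+C(N\sigma)^{-1}h^df_Q(t).$$

Let $f=h^d\sum_Qf_Q$. This is a probability density with bounded second moment, so $\int f^{1/2}\le C$. Summing over cells and using $nh^d\ge1$,

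$$E\Lambda(t)^2\le C\frac{\sigma^2}{n}f(t)\max_Qf_Q(t)+C\frac\sigma Nf(t).$$

Take square roots, integrate, and apply the Cauchy–Schwarz inequality to the first term. Together with the trivial bound $E\|\Lambda\|\le C\sigma$, this yields

$$E\|\Lambda\|\le C[\sigma\{K(h)/n\}^{1/2}+\omega_N].\tag{A.9}$$

Part (i) follows from (A.8), (A.9) and $K(h)\ge1$.

(e) *The selected bandwidth.* For any two bandwidths, $\|\hat H_h-\hat H_{h'}\|\le A_{h\vee h'}+T_{h\wedge h'}$. Hence $\|\hat H_{\hat h}-\hat H_h\|\le2(A_h+T_h)$, and the triangle inequality gives

$$\|\hat H_{\hat h}-H\|\le3\|\hat H_h-H\|+2T_h+2\max_{h'\le h}\big(\|\hat H_{h'}-H\|-T_{h'}\big)_+.\tag{A.10}$$

By (A.6), $E\hat\sigma\le C\sigma$. The first two terms of (A.10) are therefore controlled by (A.8) and (A.9).

Given $\hat m$, the residuals defining $\hat\sigma$ are independent, with densities at most $C/\sigma$. Each exceeds $c\sigma$ in absolute value with probability at least $3/4$. So $\hat\sigma\ge2c_1\sigma$ outside a negligible event, for some constant $c_1>0$.

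Put $q_{h'}=c_1\sigma\log n/(nh'^d)$ and

$$V_{h'}=\Big(\tfrac12\|\Lambda_{1,h'}+\Lambda_{2,h'}\|-\|\Lambda_{1,h'}-\Lambda_{2,h'}\|\Big)_++\tfrac32(W_{1,h'}+W_{2,h'}).$$

Every $h'\le h$ in $\mathcal B$ is admissible. For large $n$, $q_{h'}$ absorbs the term $C\sigma/(nh'^d)$ in (A.8). Outside a negligible event we thus have, for all these $h'$,

$$\|\hat H_{h'}-H\|-T_{h'}\le Ch^\beta+V_{h'}-q_{h'}.$$

The two $\Lambda$'s are conditionally independent and centered. Jensen's inequality gives $E_x\|\Lambda_{a,h'}\|\le E_x\|\Lambda_{1,h'}-\Lambda_{2,h'}\|$, so the difference of norms in $V_{h'}$ has nonpositive conditional mean. By the Efron–Stein inequality its conditional variance is at most $C\sum E_x\|\Lambda_Q\|^2\le C\sigma^2/n$, where the sum is over the cells of both halves. Hence $E_xV_{h'}^2\le C\sigma^2/n$.

There are at most $C\log n$ bandwidths, so $E_x\max_{h'\le h} V_{h'}\le C\sigma(\log n/n)^{1/2}$. This proves (ii) when $\lambda_h=\log n$. When $\lambda_h=0$, we have $q_h\ge c_1\sigma n^{-1/2}$, and $q_{h'}$ grows geometrically as $h'$ decreases. Since $(V-q)_+\le V^2/q$,

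$$E_x\max_{h'\le h}(V_{h'}-q_{h'})_+\le\sum_{h'\le h}\frac{C\sigma^2}{nq_{h'}}\le C\sigma n^{-1/2}.\qquad\square$$

**A2.3.1. Proof of Theorem 2.** Reduction to Taylor polynomials is the method of Yomdin's (1983) quantitative Sard theorem. The curve of least gradient in step (a) is a device used by D'Acunto and Kurdyka (2006).

If $f\ge0$ has total variation $\mathrm{TV}(f)$ and $J$ is an interval, then

$$\int\sup_{u\in J}f(t-u)\,dt\le\int f+|J|\,\mathrm{TV}(f).\tag{A.11}$$

Indeed, the supremum exceeds an endpoint value by at most the variation over the interval. Taking $f=\varphi$ and $J=[-B,B]$ gives $K(h)\le C/\sigma$. This settles the case $h\le\sigma$.

(a) *Polynomials.* Let $P$ be any polynomial of degree less than $\beta$, with no bound on its coefficients. For $t\in P([0,1]^d)$ put

$$\gamma(t)=\min\{|\nabla P(z)|:z\in[0,1]^d,\ P(z)=t\},\qquad w(t)=\{1+\gamma(t)\}^{-1},$$

and put $w=0$ elsewhere. We claim that $\int w\le C$ and $\mathrm{TV}(w)\le C$.

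Let $z(t)$ be the lexicographically least minimizer. By the Tarski–Seidenberg theorem, $z(t)$ and $\gamma(t)$ are semialgebraic in $t$ and the coefficients of $P$ jointly. We use the uniform monotonicity theorem [van den Dries (1998), Chapter 3]: in a semialgebraic family of functions of one variable, the domain of each member splits into a bounded number of points and intervals on which that member is monotone.

Thus $\gamma$ and the coordinates of $z$ are monotone on each of at most $C$ pieces. As $0\le w\le1$, this bounds $\mathrm{TV}(w)$. Differentiating $P\{z(t)\}=t$ gives $1\le\gamma(t)|z'(t)|$ almost everywhere. Hence $\int w\le\int|z'|\le C$, because each coordinate of $z$ stays in $[0,1]$.

(b) *Localization.* Divide $[0,1]^d$ into cubes of side $\ell$, where $1/\ell$ is an integer. For such a cube $A$, define $K_A$ as $K(h)$ but with $Q\cap A$ as the domain of integration in $f_Q$. Then $K(h)\le\sum_AK_A$.

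Rescale $A$ to the unit cube and divide the values of $m$ and $t$ by $\ell^\beta$. This leaves $K_A$ unchanged. The cells now have side $b=h/\ell$, and $\varphi$ becomes a density $\tilde\varphi$ of variation $3\ell^\beta/\sigma$. By Taylor's theorem $m$ becomes $\tilde m=P+R$, where $P$ is as in (a) and $|R|,|\nabla R|\le c_0$, for a constant $c_0\ge1$.

Put $\bar w(t)=\sup_{|u|\le c_0+1}w(t-u)$. By (a) and (A.11), $\int\bar w\le C$. Cover the unit cube by

$$S_0=\{\max_k|\partial_kP|\le2c_0\},\qquad S_i=\{|\partial_iP|=\max_k|\partial_kP|>2c_0\},\quad1\le i\le d.$$

(c) *Steep parts.* Let $i\ge1$. A line parallel to the $i$th axis meets $S_i$ in at most $C$ intervals, since $S_i$ is defined by polynomial inequalities of bounded degree. On each interval $\tilde m$ is monotone, and

$$|\partial_i\tilde m|\ge\tfrac12|\partial_iP|\ge c(1+|\nabla P|)\ge c/w(P)\ge c/\bar w(\tilde m).$$

Change variables along each line. The image under $\tilde m$ of Lebesgue measure on $Q\cap S_i$ then has density at most $Cb^{d-1}\bar w$. So $S_i$ contributes at most $Cb^{-1}\bar w*\tilde\varphi$ to $f_Q$. This bound does not depend on $Q$, and its integral is at most $C\ell/h$.

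(d) *The flat part.* On $S_0$ we have $w(P)\ge c$. Hence $\bar w\ge c$ within distance 1 of $\tilde m(S_0)$. Since $\int\bar w\le C$, the set $\tilde m(S_0)$ is covered by at most $C$ unit intervals. The contribution of $S_0$ to $f_Q(t)$ is at most $\sup_{u\in\tilde m(S_0)}\tilde\varphi(t-u)$. By (A.11) this has integral at most $C(1+\ell^\beta/\sigma)$.

Summing over the cubes $A$,

$$K(h)\le C\ell^{-d}(\ell/h+1+\ell^\beta/\sigma).$$

For $h^\beta\le\sigma<h$ the number $(\sigma/h)^{1/(\beta-1)}$ lies in $[h,1]$. Choosing $\ell$ within a factor 2 of it gives $K(h)\le C\ell^{1-d}/h\le C\sigma^{-\theta}h^{\theta-1}$. $\square$

**A2.3.2. Proof of the Corollary.** Let $h$ be the largest dyadic bandwidth not exceeding $h_*$. By (A.4) it belongs to $\mathcal B$, is admissible, and satisfies $\sigma\log n/(nh^d)\le C\rho$. By Theorem 2, $\sigma\{K(h)/n\}^{1/2}\le C\rho$. Theorem 1(i) gives the claim for $\hat F_h$.

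If $\sigma\le1/\log n$, then $\kappa(h_*)\ge(h_*\vee\sigma)^{-1}\ge\log n$. Theorem 1(ii), with the same $h$, gives the claim for $\hat F_{\hat h}$.

If $\sigma>1/\log n$, then $\rho=(\sigma/n)^{1/2}$. Use instead the largest dyadic $h$ with $h^d\le n^{-1/2}\log n$. It is admissible, and it has $\lambda_h=0$, $K(h)\le C/\sigma$ and $\sigma\log n/(nh^d)\le C\sigma n^{-1/2}$. Finally $h^\beta\le\rho$, because $\beta>d$. $\square$

**A3.1. Proof of Theorem 3.** Write $\mathcal R$ for the maximum risk of the strategy.

(a) *Unobserved errors.* Take $m(x)=x^{(1)}$, the first coordinate, and $M$ units with independent uniform $x$'s. Let a subset $\mathcal J$ of at least $M/2$ of them, and a function $U$, be determined by some information that includes the $x$'s. Suppose that, given this information, the errors in $\mathcal J$ retain their independent normal law. We claim that

$$E\Big\|\sum_{j\in\mathcal J}I(y_j\le\cdot)-U\Big\|\ge cM\omega_M.\tag{A.12}$$

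Let $\nu(t)$ count the $j\in\mathcal J$ with $|m(x_j)-t|\le\sigma$. For these $j$, the indicators at $t$ have conditional means bounded away from 0 and 1. By symmetrization and Khintchine's inequality, the conditional mean absolute error at $t$ is at least $c\,\nu(t)^{1/2}$.

Now $\int\nu\ge M\sigma$. Counting pairs among all $M$ units gives $E\int\nu^2\le CM\sigma(1+M\sigma)$. By Hölder's inequality,

$$E\int\nu^{1/2}\ge\Big(E\int\nu\Big)^{3/2}\Big(E\int\nu^2\Big)^{-1/2}\ge cM\sigma(1+M\sigma)^{-1/2},$$

which proves (A.12). Taking $M=N$ and $\mathcal J$ the nonsample gives $\mathcal R\ge c\,\omega_N$.

(b) *A hypercube.* Suppose we have a function $m_0$, functions $\psi_1,\dots,\psi_k$ with values in $[0,1]$ and disjoint supports, and a number $\eta>0$, with the following properties.

1. $m_\xi=m_0+\eta\sum_j\xi_j\psi_j$ lies in $\mathcal H(\beta,B)$ for every $\xi\in\{0,1\}^k$.
2. $\psi_j=1$ on a set of volume at least $c/k$, which $m_0$ maps into an interval $J_j$. The $J_j$ are disjoint and have lengths $\asymp\sigma$.
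3. $\eta\le\sigma\min\{1,(k/n)^{1/2}\}$.

We show that $\mathcal R\ge c\eta$, by Assouad's argument. Let $F_\xi$ be the marginal distribution function of $y$ under $m_\xi$. Changing $\xi_j$ from 0 to 1 lowers $G[\{t-m_\xi(x)\}/\sigma]$ or leaves it unchanged, for every $t$ and $x$. The decrease is at least $c\eta/\sigma$ when $t\in J_j$ and $x$ is in the set of property 2. So $\int_{J_j}F_\xi$ falls by at least $c\eta/k$.

Let $n_j$ count the sampled units in the support of $\psi_j$, and let $\xi^j$ be $\xi$ with its $j$th entry changed. By the chain rule, the Kullback–Leibler divergence between the laws of the data under $\xi$ and $\xi^j$ is at most $\eta^2E_\xi n_j/(2\sigma^2)$. Since $\sum n_j\le n$, Pinsker's inequality and property 3 show that the total variation distances $\Delta_{\xi,j}$ between these laws average at most $1/2$ over $j$.

For any estimator $\hat F'$,

$$E_\xi\Big|\int_{J_j}(\hat F'-F_\xi)\Big|+E_{\xi^j}\Big|\int_{J_j}(\hat F'-F_{\xi^j})\Big|\ge\frac{c\eta}k(1-\Delta_{\xi,j}).$$

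Sum over $j$ and average over $\xi$. As the $J_j$ are disjoint, $\max_\xi E_\xi\|\hat F'-F_\xi\|\ge c\eta$. Apply this to

$$\hat F'(t)=\hat F(t)-N^{-1}\sum_{l=1}^NI\{m_0(x_l)\le t\}+\int I\{m_0(x)\le t\}\,dx.$$

By (A.2) for the pairs $(y_l,m_0(x_l))$, we have $E_\xi\|\hat F'-F_\xi\|\le\mathcal R+C\omega_N$. By (a) this is at most $C\mathcal R$.

It remains to construct a hypercube with $\eta=c\rho$.

(c) *A smooth staircase.* The construction is a finite version of the example of Whitney (1935). Let $\ell=2^{-p}$ with $p\ge0$ an integer. The *core* of an interval or box is the concentric one with half the side lengths. We construct $S\in\mathcal H(\beta,C)$ that is constant on the cores of at least $(2\ell)^{-d}$ dyadic cubes of side $\ell$, with values that are distinct integer multiples of $\ell^{\beta\vee d}$. These cubes will be called *good*.

For $1\le j\le p$, put $j'=j$ if $\beta<d$ and $j'=p-j$ if $\beta>d$. Let $a_j=c\,2^{-|\beta-d|j'/(2\beta)}$, with $c$ so small that $\sum a_j\le1/16$ for all $p$. Let $b_j(u)$ be the $j$th binary digit of $u$, mollified with radius $a_j2^{-j}$. Its Hölder norm is at most $C(a_j2^{-j})^{-\beta}$. Define

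$$S(x)=\ell^{\beta\vee d}\sum_{j=1}^p\sum_{i=1}^d2^{d(p-j)+i-1}b_j(x^{(i)}).$$

The Hölder norm of $S$ is at most $C\sum_j2^{-|\beta-d|j'}a_j^{-\beta}\le C$.

On either side of a jump of the $j$th digit, the cores of the dyadic intervals of length $\ell$ lie at distances $\ell/4,\ 5\ell/4,\dots$. At most $4a_j2^{-j}/\ell$ of them are affected by the mollification. The fraction of cores affected at level $j$ is therefore at most $8a_j$, and at least half are unaffected at every level. On a product of unaffected cores, $S/\ell^{\beta\vee d}$ is the integer obtained by interleaving the first $p$ digits of the coordinates. These integers are distinct, as required.

(d) *The case $\beta<d$.* Choose dyadic $\ell$ with $\ell^d\asymp\sigma$, and let $m_0=c_2S$ with $c_2$ small. For each good cube take a smooth bump $\psi_j$, supported inside it and equal to 1 on its core. Then $k\asymp1/\sigma$, and property 2 holds with intervals of length $c_2\ell^d$.

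Any sum of these bumps has Hölder norm at most $C\ell^{-\beta}$. Since $\rho=(\sigma/n)^{1/2}\le\sigma\le C\ell^\beta$, properties 1 and 3 hold for $\eta=c\rho$.

(e) *The case $\beta>d$.* Let $b=h_*\vee\sigma$, so that $b^\beta\le\sigma\le b$ by (A.4). Let $\ell$ be the largest number $2^{-p}$ not exceeding $(\sigma/b)^{1/(\beta-1)}$. Then $b/2\le\ell\le1$. Take a smooth $\chi$, supported inside the unit cube and equal to $z^{(1)}$ on its core, and put

$$m_0(x)=c_2\Big[S(x)+\ell^\beta\sum_A\chi\{(x-x_A)/\ell\}\Big],$$

where $A$ runs over the good cubes and $x_A$ is the lower corner of $A$. For small $c_2$, $m_0\in\mathcal H(\beta,B/2)$.

Cut each good core into $\lceil\ell/b\rceil$ equal open slabs perpendicular to the first axis. They have thickness $\asymp b$. On a good core, $m_0$ equals $c_2\ell^\beta$ times the sum of that cube's integer and $z^{(1)}\in[1/4,3/4]$. So $m_0$ maps the slabs to disjoint intervals of length $\asymp\ell^{\beta-1}b\asymp\sigma$. The number of slabs is

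$$k\asymp\ell^{1-d}/b\asymp\kappa(h_*).$$

Let $\psi_j$ be a smooth bump supported in the $j$th slab and equal to 1 on its core. Then property 2 holds, and any sum of these bumps has Hölder norm at most $Cb^{-\beta}$. Finally,

$$\rho=h_*^\beta\le b^\beta\le\sigma,\qquad \rho=\sigma\{\kappa(h_*)/n\}^{1/2},$$

so properties 1 and 3 hold for $\eta=c\rho$. $\square$

**A3.2. Proof of Theorem 4.**

(i) With $\zeta_k=I(y_k\le\cdot)-U_k$,

$$\breve F-F=\frac{N-n/2}{N}\Big(\frac2n\sum_{i\in s_2}\zeta_i-\frac1{N-n/2}\sum_{k\notin s_1}\zeta_k\Big).$$

Given the data in $s_1$, these $\zeta_k$ are independent with a common mean, which cancels. If the part used to fit $\hat m$ is regular, (A.6) gives $E|y_k-\hat m(x_k)|^3\le C\sigma^3$. Then (A.2) bounds both centered averages by $C\omega_n$. The contrary event is negligible, and the conditional risk on it is at most $Cn$.

(ii) For $i\in s_2$, the coefficient of $I(y_i\le t)$ in $\breve F-F$ is $2(N-n)/(nN)\ge1/n$. No other term involves these responses. Apply (A.12) with $M=n/2$ and $\mathcal J=s_2$, conditioning on the $x$'s and on all the other responses.

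(iii) Take the nonsample $x$'s uniform. Divide $[0,1]^d$ into between $2n$ and $2^{d+1}n$ equal cubes. At least half of them have no sample point in their interior. A bump of height $cn^{-\beta/d}$ inside each of these gives a function $\psi\ge0$ in $\mathcal H(\beta,B)$ that vanishes on the sample and has $\int\psi\ge cn^{-\beta/d}$.

With the same errors, $m=0$ and $m=\psi$ produce identical data. The distance between the two population distribution functions is at least the difference of their means, $N^{-1}\sum_j\psi(x_j)$. This has expectation at least $cn^{-\beta/d}$, and the triangle inequality completes the proof. $\square$
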